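# Topological Bounds on the Number of Rotors for Balancing Euler–Poincaré Systems with Symmetry Breaking Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many internal rotors the controlled Lagrangians of Garcia and Ohsawa need, and how many another control could save. The system and its rotors are at rest on a closed $q$-dimensional manifold of potential maxima, of codimension $k$, and the $k$ admissible directions descend from it nondegenerately. The rotor couplings are arbitrary linear forms, and a control must keep the distance from these equilibria within a constant multiple of its initial value. We show that characteristic classes of the constraint bundle bound the number of rotors from below, both for matching and for arbitrary controls. Matching needs at most $k+q$ rotors, other feedback needs at most $q+1$ for almost every inertia, and both bounds are sharp. Our main example is a balanced ball in $\mathbb R^n$, $n\ge3$, that rolls without slipping or twisting and must be held on top of a fixed sphere in every attitude. Matching needs $2n-O(\log n)$ rotors, and for a homogeneous ball no control needs fewer. For distinct principal moments the true minimum is $n$ if $n$ is odd and $n-1$ if $n$ is even, and matching attains it exactly when $n=3,4,7,8$.

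## 1. Introduction

### 1.1. Motivating Example: Ball on a Dome

Place a ball on top of a fixed sphere, which we call the *dome*. Suppose that its center of mass is its geometric center and that it rolls without slipping or twisting. Jovanović [12] studied this constraint in $\mathbb R^n$, and Dragović, Gajić, and Jovanović [6] added a gyroscope. We add gravity and motor-driven internal rotors.

The ball can rest on the top with any of its points in contact, and so it has a whole sphere of unstable equilibria. We want one set of rotors to stabilize all of them. The difficulty is that the rotors are fixed in the body, whereas the directions in which the ball falls are fixed in space. For example, a ball in $\mathbb R^3$ has two admissible velocities, but we shall see that it needs three rotors whatever its inertia.

Garcia and Ohsawa [8] developed a theory for systems of this kind, in which the admissible body velocities form a subspace $\mathfrak d(\Gamma)$ depending on an advected parameter $\Gamma$. Using a $\Gamma$-dependent Hamel basis, they showed that the matching conditions of Bloch, Leonard, and Marsden [3] remain sufficient. They then stabilized all the upright sliding motions of the pendulum skate with one rotor.

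The Hamel basis of the skate is globally defined. In general, the spaces $\mathfrak d(\Gamma)$ form a nontrivial vector bundle. Our goal is to find what this twisting costs in rotors, and how much of the cost could be avoided by a better control method.

### 1.2. Main Results and Outline

In Section 2 we describe the setting: a closed $q$-dimensional *ridge* of transversally nondegenerate potential maxima, with $k$ admissible directions, all unstable, and with the rotors nominally at rest. We define two numbers. The first, $N_{\rm CL}$, is the least number of rotors with which the matching of [8] stabilizes the ridge. The second, $N$, is the least number with which any control keeps the distance from the equilibria proportional to its initial value.

In Section 3 we characterize the rotor layouts that succeed in each sense. For arbitrary controls, the underlying obstruction is the uncontrollable unstable mode of Brockett [4]. We prove a quantitative version for the whole ridge that allows unbounded torques.

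In Section 4 we bound $N_{\rm CL}$ from below by the dual Stiefel–Whitney classes of the constraint bundle, and $N$ by the power sums of its Stiefel–Whitney roots. We also prove $N_{\rm CL}\le k+q$ and, for almost every inertia, $N\le q+1$. Both upper bounds are attained for all $k,q\ge1$. Vector bundles associated with families of linear systems are classical; see Hazewinkel [9], and see Medveď [16] for generic controllability in families. Our bound on $N$ uses the bundle of Martin and Hermann [15] with parameters.

In Section 5 we treat the ball on the dome. For every inertia, $N_{\rm CL}$ is the least target dimension $r(n)$ of a skew bilinear map on $\mathbb R^n$ that vanishes only on dependent pairs. For a homogeneous ball $N=r(n)$ too, and so the rotor count of matching cannot be improved. For distinct principal moments we compute $N$ in every dimension $n\ge3$. The possible saving then tends to a factor of two, and there is none exactly when $n=3,4,7,8$. The estimates for $r(n)$ come from classical topology [5, 10, 11, 17], and we claim no novelty for them.

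Other topological obstructions to stabilizing sets are due to Kvalheim and Koditschek [14] and, for underactuated second-order systems, to Kvalheim [13]. Both rest on the Euler characteristic. Immersions of projective spaces also appear in motion planning [7]. To our knowledge, the rotor counts obtained here are new.

## 2. Balancing with Rotors

### 2.1. Equations of Motion

Let $\mathsf S$ be a Lie group with Lie algebra $\mathfrak s$, acting linearly on a space $X^*$ of advected parameters. The parameter $\Gamma$ moves on a submanifold $\mathcal P\subset X^*$. The body velocity $\xi$ lies in a subspace $\mathfrak d(\Gamma)\subset\mathfrak s$ of dimension $k\ge1$ that depends smoothly on $\Gamma$. We write $\varrho\xi:=-\xi\Gamma$, and assume that this vector is tangent to $\mathcal P$ when $\xi\in\mathfrak d(\Gamma)$.

With $s$ rotors, the reduced Lagrangian is
$$
\ell_{\rm r}=\tfrac12G(\xi,\xi)+\tfrac12(\dot\theta+A\xi)^TJ(\dot\theta+A\xi)-U(\Gamma),\tag{1}
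$$
where $G$ and $J$ are constant and positive definite, and $A\colon\mathfrak s\to\mathbb R^s$ is linear. Completing the square puts every positive definite kinetic energy of [8, Section 6] in this form. We call $A$ the *layout*. The form $G$ is the inertia when the rotors spin freely, and we hold it fixed when comparing layouts.

The momenta are $\pi:=J(\dot\theta+A\xi)$ and $\mu:=G\xi+A^*\pi$. Pairing the equations of [8, Sections 3 and 6] with admissible velocities gives
$$
\begin{gathered}
\langle\dot\mu-\operatorname{ad}^*_\xi\mu,\eta\rangle=-dU(\varrho\eta)\qquad\forall\eta\in\mathfrak d(\Gamma),\\
\dot\pi=u,\qquad\dot\Gamma=\varrho\xi,\qquad\xi\in\mathfrak d(\Gamma).
\end{gathered}\tag{2}
$$
This form requires no global basis of $\mathfrak d$ or of its annihilator. A *control* is any locally integrable torque $u(t)$.

### 2.2. Ridges of Equilibria

**Assumption 1.** There is a closed connected submanifold $\mathcal M\subset\mathcal P$, of dimension $q$ and codimension $k$, such that for every $m\in\mathcal M$:

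1. $m$ is a critical point of $U|_{\mathcal P}$;
2. the form $B_m(\xi,\eta):=-D^2(U|_{\mathcal P})(\varrho\xi,\varrho\eta)$ is positive definite on $\mathfrak d(m)$.

We call $\mathcal M$ a *ridge*, and $E:=\mathfrak d|_{\mathcal M}$ its *constraint bundle*. The Hessian vanishes on $T_m\mathcal M$, and so $\varrho$ maps $E_m$ isomorphically onto a complement of $T_m\mathcal M$.

Let $G_m$ and $A_m$ be the restrictions of $G$ and $A$ to $E_m$, and set
$$
S_m:=G_m^{-1}B_m\colon E_m\to E_m .
$$
This operator is self-adjoint with respect to $G_m$, and its eigenvalues are positive. The equilibria of interest, and our measure of distance from them, are
$$
\mathcal Z:=\{\Gamma\in\mathcal M,\ \xi=0,\ \pi=0\},\qquad d:=\operatorname{dist}(\Gamma,\mathcal M)+|\xi|+|\pi| .
$$

**Example 1** (Ball on a dome). Let the ball have mass $M$, radius $b$, and configuration $(R,\mathbf x)\in\mathsf{SE}(n)$, where $n\ge3$. Its center stays at distance $l$ from the center $\mathbf o$ of the dome. Let $\mathbf e$ be the upward unit vector, and put
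$$
\Gamma=(\boldsymbol\gamma,\boldsymbol\nu):=\bigl(R^T\mathbf e,\ R^T(\mathbf x-\mathbf o)/l\bigr)\in\mathcal P:=\mathbb S^{n-1}\times\mathbb S^{n-1}.
$$
The action of $\mathsf{SE}(n)$ on the point $\mathbf o$ is linear in homogeneous coordinates. With $\xi=(\Omega,Y):=(R^T\dot R,R^T\dot{\mathbf x})$, we have
$$
\dot{\boldsymbol\gamma}=-\Omega\boldsymbol\gamma,\qquad
\dot{\boldsymbol\nu}=-\Omega\boldsymbol\nu+Y/l,\qquad
U=M\mathrm gl\,\boldsymbol\gamma\cdot\boldsymbol\nu .
$$
Also $G(\xi,\xi)=\mathbb I(\Omega,\Omega)+M|Y|^2$, with $\mathbb I$ positive definite on $\mathfrak{so}(n)$. Writing $y\wedge w:=yw^T-wy^T$, rolling without slipping or twisting means
$$
\mathfrak d(\Gamma)=\{(y\wedge\boldsymbol\nu,\ by)\mid y\perp\boldsymbol\nu\}.
$$

Let $\mathcal M$ be the diagonal of $\mathcal P$. We have $U=M\mathrm gl(1-\frac12|\boldsymbol\nu-\boldsymbol\gamma|^2)$, and $\dot{\boldsymbol\nu}-\dot{\boldsymbol\gamma}=by/l$ on $\mathcal M$. Hence Assumption 1 holds with $k=q=n-1$. On $E$ the two quadratic forms are
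$$
G=\mathbb I(\Omega,\Omega)+Mb^2|\Omega|^2,\qquad B=\frac{M\mathrm gb^2}{l}|\Omega|^2,\tag{3}
$$
where $|\Omega|^2:=\frac12\operatorname{tr}(\Omega^T\Omega)=|y|^2$. Rotors in a ball couple only to its angular velocity. Accordingly, *a layout for the ball always means a linear map $A\colon\mathfrak{so}(n)\to\mathbb R^s$.*

### 2.3. Matching and Two Rotor Counts

The matching conditions of [8, Section 6] leave a symmetric matrix $\sigma$ free. The resulting control keeps
$$
\tilde\pi:=\pi-\kappa A\xi,\qquad\kappa:=J\sigma^{-1}J,
$$
constant; this is the modified rotor momentum of [8] up to a constant invertible matrix. The closed loop is thus (2) with
$$
\mu=\tilde G\xi+A^*\tilde\pi,\qquad\tilde G:=G+A^*\kappa A,\qquad\dot{\tilde\pi}=0.\tag{4}
$$
A *matched feedback* is (4) with any symmetric $\kappa$ for which $\tilde G$ is nondegenerate on every $E_m$. Nondegeneracy allows us to solve for $\dot\xi$ near $\mathcal Z$, so that $u=\kappa A\dot\xi$ is a smooth function of the state.

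**Definition 2.** A layout *balances* $\mathcal M$ if there is $C>0$ such that every state with sufficiently small $d(0)$ admits a control with
$$
d(t)\le C\,d(0)\qquad\forall t\ge0.\tag{5}
$$
Let $N$ be the least $s$ for which some layout balances $\mathcal M$. Let $N_{\rm CL}$ be the least $s$ for which some layout and some matched feedback make the set $\mathcal Z$ Lyapunov stable.

Estimate (5) is what an energy argument with a transversally definite Hessian provides. The control in (5) may depend arbitrarily on the initial state.

## 3. Conditions for Stabilization

### 3.1. Arbitrary Controls

**Proposition 3.** *Under Assumption 1, the following are equivalent:*

(a) *The layout $A$ balances $\mathcal M$.*

(b) *A smooth state feedback makes $\mathcal Z$ locally exponentially stable.*

(c) *For every $m\in\mathcal M$, no eigenvector of $S_m$ lies in $\ker A$.*

*If (c) fails, then there are $c>0$ and states with arbitrarily small $d(0)>0$ from which every control gives*
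$$
\sup_t d(t)\ge c\sqrt{d(0)}.\tag{6}
$$
*Moreover, $\mathcal Z$ is then Lyapunov unstable under every $C^1$ state feedback that vanishes on $\mathcal Z$.*

*Proof.* See Appendix A.2. ∎

### 3.2. Controlled Lagrangians

**Proposition 4.** *Under Assumption 1, some matched feedback makes $\mathcal Z$ Lyapunov stable if and only if $A$ is injective on every $E_m$. In that case $\kappa=-cI$ achieves (5) for all large $c$. In particular, $N\le N_{\rm CL}$.*

*Proof.* See Appendix A.3. ∎

**Remark 5** (Scope of the lower bounds). The number $N_{\rm CL}$ concerns the matching (4). The number $N$ also limits any extension of the method that produces a $C^1$ feedback preserving these equilibria. We do not exclude nonsmooth stabilization with fewer than $N$ rotors, but it would have the excursions (6).

## 4. Topological Bounds

### 4.1. Two Obstructions

Let $E$ be a real vector bundle of rank $k$. Factor its total Stiefel–Whitney class formally as $w(E)=\prod_{i=1}^k(1+t_i)$, and define classes with coefficients in $\mathbb Z_2$ by
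$$
\sum_{j\ge0}\bar w_j(E):=w(E)^{-1},\qquad\mathsf p_j(E):=\sum_{i=1}^kt_i^j\quad(j\ge1).
$$
The power sums $\mathsf p_j$ are polynomials in the $w_i(E)$. They are additive under direct sums and vanish for trivial bundles.

**Lemma 6.** *Let $E$ be a real bundle of rank $k$ over a closed manifold $\mathcal N$, and let $A\colon E\to\mathbb R^s$ and $S\colon E\to E$ be continuous and fiberwise linear, with $S$ preserving each fiber.*

(i) *If $A$ is injective on each fiber, then $s\ge k$ and $\bar w_j(E)=0$ for $j>s-k$.*

(ii) *If no real eigenvector of $S$ lies in $\ker A$, then $\mathsf p_j(E)=0$ for $j\ge s$.*

*Proof.* In (i), the cokernel of $A$ has rank $s-k$ and total class $w(E)^{-1}$.

For (ii), let $H$ be the tautological line bundle on $\mathbb{RP}^1$. Over $\mathcal N\times\mathbb{RP}^1$, consider
$$
E\otimes H\to E\oplus\mathbb R^s;\qquad\eta\otimes(\alpha,\beta)\mapsto(\alpha S\eta-\beta\eta,\ \alpha A\eta).\tag{7}
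$$
This map is clearly injective when $\alpha=0$, and it is injective by hypothesis when $\alpha\ne0$. Its cokernel $\mathcal C$ is therefore a bundle of rank $s$. Put $h:=w_1(H)$. Since $h^2=0$,
$$
w(\mathcal C)=\prod_i\frac{1+t_i}{1+t_i+h}=1+h\sum_i\frac1{1+t_i}=1+h\,(k+\mathsf p_1+\mathsf p_2+\cdots).
$$
Thus $h\,\mathsf p_j=w_{j+1}(\mathcal C)=0$ for $j\ge s$. The Künneth formula gives $\mathsf p_j=0$. ∎

### 4.2. The Number of Rotors

**Theorem 7.** *Suppose that Assumption 1 holds, and allow all linear layouts $A\colon\mathfrak s\to\mathbb R^s$.*

(i) *For every $G$,*
$$
k+\max\{j\mid\bar w_j(E)\ne0\}\le N_{\rm CL}\le k+q .
$$

(ii) *For every $G$, we have $N\ge j+1$ whenever $\mathsf p_j(E)\neq0$. For almost every $G$, we have $N\le q+1$.*

(iii) *If $N_{\rm CL}=k$ or $N=1$, then $E$ has a global Hamel basis.*

*Proof.* The lower bounds follow from Lemma 6 and Propositions 3 and 4.

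For the upper bound in (i), take $s=k+q$. Consider the triples $(A,m,\eta)$ with $\eta\in E_m$ a unit vector and $A\eta=0$. These $s$ equations are independent, as one sees by varying $A$, whereas $(m,\eta)$ has $q+k-1$ parameters. So the triples form a manifold of smaller dimension than the space of layouts. Its projection to that space is a null set, and almost every $A$ is injective on every $E_m$.

For (ii), take $s=q+1$. Consider the tuples $(G,A,m,\eta,c)$ with $\eta\in E_m$ a unit vector, $c\in\mathbb R$, and
$$
G_m\eta=cB_m\eta,\qquad A\eta=0 .
$$
Varying $(G,A)$ shows that these $k+q+1$ equations are independent, whereas $(m,\eta,c)$ has $k+q$ parameters. Hence almost every pair $(G,A)$ satisfies Proposition 3(c), and Fubini's theorem gives the claim.

If $N_{\rm CL}=k$, then $A$ trivializes $E$. If $N=1$, consider $(A,AS,\dots,AS^{k-1})\colon E\to\mathbb R^k$. By the Cayley–Hamilton theorem, its kernel in $E_m$ is an $S_m$-invariant subspace of $\ker A$. It contains no eigenvector of the self-adjoint operator $S_m$, and so it is zero. This again trivializes $E$. ∎

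If $\mathfrak d$ does not depend on $\Gamma$, then Proposition 4 gives $N_{\rm CL}=k$. Any excess over $k$ is therefore caused by the constraints breaking the symmetry.

**Example 8** (Sharpness for all $k,q\ge1$). Let $(R,\mathbf x,\mathbf y)\in\mathsf{SE}(q+1)\times\mathbb R^{k-1}$, and fix a unit vector $\mathbf e\in\mathbb R^{q+1}$. The group acts linearly on affine functions by pullback, and this gives the advected parameter
$$
\Gamma=(\boldsymbol\gamma,x_0,\mathbf y):=(R^T\mathbf e,\ \mathbf e\cdot\mathbf x,\ \mathbf y)\in\mathcal P:=\mathbb S^q\times\mathbb R^k .
$$
Impose $\dot R=0$ and $\dot{\mathbf x}\parallel\mathbf e$, and take $U=-\frac12(x_0^2+|\mathbf y|^2)$. Then $\mathcal M=\mathbb S^q\times\{0\}$ is a ridge. The fibers of $E$ are $\mathbb R\boldsymbol\gamma\oplus\mathbb R^{k-1}\subset\mathbb R^{q+k}$, and $B$ is the Euclidean form.

These fibers cover $\mathbb R^{q+k}$, and so $N_{\rm CL}=k+q$ for every $G$. Moreover, $E$, $S$, and $A$ descend to $\mathbb{RP}^q$, where $E$ becomes $L\oplus\mathbb R^{k-1}$ with $L$ the tautological line bundle. Since $\mathsf p_q=w_1(L)^q\ne0$, Lemma 6 gives $N\ge q+1$ for every $G$.

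This example is holonomic, and its layouts couple to translations, as (1) permits. Its purpose is to show that neither upper bound in Theorem 7 can be lowered.

**Remark 9** (Moving equilibria). Assumption 1 does not cover moving equilibria such as the sliding skate, but Lemma 6(ii) still applies to them. Consider a closed manifold of equilibria of (2) along which the number of eigenvalues with positive real part is constant. The corresponding generalized left eigenspaces form a real bundle $E^{\rm u}$. If each equilibrium can be made Lyapunov stable by a $C^1$ feedback, then no unstable left eigenvector annihilates all the inputs. Taking $S$ and $A$ to be the transposes of the linearization and the input map, we obtain $\mathsf p_j(E^{\rm u})=0$ for $j\ge s$.

## 5. Ball on a Dome

### 5.1. The Constraint Bundle

Forgetting $Y$ identifies the fiber of $E$ at $(\boldsymbol\nu,\boldsymbol\nu)$ with $\mathbb R^n\wedge\boldsymbol\nu\subset\mathfrak{so}(n)$. This space, the forms (3), and the layout are all unchanged under $\boldsymbol\nu\mapsto-\boldsymbol\nu$. Hence $S$ and $A$ descend to the bundle
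$$
\bar E\cong L^\perp\otimes L\cong T\mathbb{RP}^{n-1},\qquad\bar E\oplus\mathbb R\cong L^{\oplus n}.\tag{8}
$$
The union of its fibers is the set of all bivectors $y\wedge w$.

Define $r(n)$ to be the least $s$ for which some linear map $A\colon\mathfrak{so}(n)\to\mathbb R^s$ satisfies $A(y\wedge w)\ne0$ for all linearly independent $y,w$. We collect the facts about it that we need.

**Proposition 10.** *Let $n\ge3$.*

(i) *$r(n)\le2n-3$, and $r(n)=2n-O(\log n)$.*

(ii) *$r(2^j+1)=r(2^j+2)=2^{j+1}-1$ for $j\ge1$, and $r(7)=r(8)=7$.*

(iii) *$r(n)\le n$ only if $n\in\{3,4,7,8\}$.*

*Proof.* See Appendix A.4. ∎

### 5.2. Exact Rotor Counts

A rigid mass distribution has
$$
\mathbb I(\Omega,\Omega)=\operatorname{tr}(\Omega\mathbb J\Omega^T),\qquad\mathbb J=\operatorname{diag}(a_1,\dots,a_n),\quad a_i>0.\tag{9}
$$
The principal moments $a_i$ are all equal for a homogeneous ball. When they are distinct, we shall need the following lemma. Call a zero of a homogeneous quadratic map $Q$ *simple* if $[y]\mapsto Q(y)/|y|^2$ has injective derivative there.

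**Lemma 11.** *For every even $n\ge4$, there is a homogeneous quadratic map $\mathbb R^n\to\mathbb R^{n-1}$ whose zeros in $\mathbb{RP}^{n-1}$ are exactly the $n$ coordinate axes, all simple.*

*Proof.* See Appendix A.5. ∎

Let $\operatorname{ord}_2n$ be the exponent of $2$ in $n$.

**Theorem 12.** *Consider the ball of Example 1, with layouts $A\colon\mathfrak{so}(n)\to\mathbb R^s$.*

(i) *For every $\mathbb I$, we have $N_{\rm CL}=r(n)$.*

(ii) *For every $\mathbb I$, we have $N\ge n$ if $n$ is odd, and $N\ge n/2-\operatorname{ord}_2n$ if $n$ is even.*

(iii) *If (9) holds with all $a_i$ equal, then $N=r(n)$.*

(iv) *If (9) holds with the $a_i$ pairwise distinct, then*
$$
N=\begin{cases}n&\text{if $n$ is odd},\\ n-1&\text{if $n$ is even}.\end{cases}
$$

*Proof.* Part (i) follows from Proposition 4 and the definition of $r(n)$. In (iii), the operator $S$ is scalar by (3). Every nonzero vector is then an eigenvector, and so Propositions 3 and 4 impose the same condition.

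For (ii), equation (8) gives $\mathsf p_{n-1}(\bar E)=n\,w_1(L)^{n-1}$. This is nonzero for odd $n$, and Lemma 6(ii) gives $N\ge n$. The bound for even $n$ is proved in Appendix A.6.

We turn to (iv). For a unit vector $\boldsymbol\nu$ and $y\perp\boldsymbol\nu$,
$$
\mathbb I(y\wedge\boldsymbol\nu,y\wedge\boldsymbol\nu)=y\cdot\mathbb Jy+(\boldsymbol\nu\cdot\mathbb J\boldsymbol\nu)|y|^2 .
$$
By (3), a nonzero $y\wedge\boldsymbol\nu$ is therefore an eigenvector of $S$ exactly when $\mathbb Jy\in\operatorname{span}\{y,\boldsymbol\nu\}$. There are two cases.

- If $y$ is a multiple of a coordinate vector $e_i$, then every $\boldsymbol\nu\perp e_i$ qualifies.
- Otherwise $y$ and $\mathbb Jy$ are independent. Their span determines $\boldsymbol\nu$ up to sign, and $y\wedge\boldsymbol\nu$ is a nonzero multiple of $y\wedge\mathbb Jy$.

Define
$$
Q(y):=A(y\wedge\mathbb Jy)=\sum_{i<j}(a_j-a_i)\,y_iy_j\,A(e_i\wedge e_j).
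$$
Since the $a_i$ are distinct, $A\mapsto Q$ is a bijection from layouts onto the homogeneous quadratic maps $\mathbb R^n\to\mathbb R^s$ that vanish on the coordinate axes. Also,
$$
DQ(e_i)\,w=A\bigl(e_i\wedge(\mathbb J-a_iI)w\bigr),
$$
and $\mathbb J-a_iI$ is invertible on $e_i^\perp$. Hence $\ker A$ contains no eigenvector of the first kind exactly when the axes are simple zeros of $Q$. It contains none of the second kind exactly when $Q$ has no other zeros.

By Proposition 3, $N$ is thus the least $s$ admitting a quadratic map whose zeros are exactly the axes, all simple. A simple zero requires $s\ge n-1$, and so Lemma 11 settles the even case. For odd $n$, restrict the map given by Lemma 11 in dimension $n+1$ to $\{y_{n+1}=0\}$. This gives $N\le n$, and (ii) gives equality. ∎

**Corollary 13.** *For the ball with inertia (9) and pairwise distinct $a_i$, we have $N_{\rm CL}=N$ if and only if $n\in\{3,4,7,8\}$. Moreover, $N_{\rm CL}/N\to2$ as $n\to\infty$.*

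*Proof.* Combine Proposition 10 with Theorem 12(i) and (iv). ∎

The first values are as follows.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| Unstable directions $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| $N$, distinct moments | 3 | 3 | 5 | 5 | 7 | 7 | 9 | 9 |
| $N_{\rm CL}$, any inertia; also $N$, equal moments | 3 | 3 | 7 | 7 | 7 | 7 | 15 | 15 |

**Remark 14** (Single wheels). One wheel turning in the plane of $v,w\in\mathbb R^n$ gives a row $\Omega\mapsto v^T\Omega w$ of $A$. For $n=3$ every row has this form, whereas for $n>3$ a general row describes several wheels geared to one motor. All our lower bounds hold for single wheels as a special case.

The upper bounds $N_{\rm CL}\le2n-3$ and, for distinct moments, $N\le n$ also hold for single wheels. Indeed, the lines in $\mathfrak{so}(n)$ that $\ker A$ must avoid form semialgebraic sets of dimension at most $2n-4$ and $n-1$, respectively. The single-wheel layouts annihilating a given line have codimension at least $s$. So almost every such layout succeeds once $s$ exceeds the relevant dimension. In particular, the limiting ratio of two does not depend on gearing.

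## Appendix A. Some Proofs

### A.1. Coordinates near the Ridge

Choose a Riemannian metric on $\mathcal P$. By Assumption 1, the map $(m,x)\mapsto\Gamma=\exp_m(\varrho x)$ identifies a neighborhood of the zero section of $E$ with a neighborhood of $\mathcal M$. For small $x$, the orthogonal projection $\Pi_\Gamma\colon\mathfrak s\to\mathfrak d(\Gamma)$ is an isomorphism on $E_m$.

Write $\xi=\Pi_\Gamma v$ with $v\in E_m$, and define $p\in E_m^*$ by $\langle p,\eta\rangle:=\langle\mu,\Pi_\Gamma\eta\rangle$. Then
$$
p=G_mv+A_m^*\pi+O\bigl(|x|(|v|+|\pi|)\bigr).
$$
Thus $z:=(x,p,\pi)$ is a fiber coordinate over $m$, and $|z|$ is comparable to $d$.

Applying $\Pi_\Gamma$ to a local frame of $E$ gives a local Hamel basis $\mathcal E_\alpha(\Gamma)$. By (2),
$$
\dot p_\alpha=-dU(\varrho\mathcal E_\alpha)+\bigl\langle\mu,\ [\xi,\mathcal E_\alpha]+D\mathcal E_\alpha\cdot\varrho\xi\bigr\rangle .
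$$
The first term is $(B_mx)_\alpha+O(|x|^2)$, and the second is $O(|z|^2)$. Moreover, $(\dot m,\dot x)$ is linear in $v$ and equals $(0,v)$ at $x=0$. Therefore
$$
\begin{aligned}
\dot m&=O(|z|^2),&\dot x&=G_m^{-1}(p-A_m^*\pi)+O(|z|^2),\\
\dot\pi&=u,&\dot p&=B_mx+O(|z|^2).
\end{aligned}\tag{10}
$$
The remainders do not involve $u$, and they are uniform because $\mathcal M$ is compact.

### A.2. Proof of Proposition 3

Clearly (b) implies (a).

*(c) implies (b).* Write the linear part of (10) as $\dot z=F_mz+Ku$. By the Hautus test [18], this pair is controllable if no complex left eigenvector of $F_m$ annihilates $K$. Such an eigenvector would be a nonzero form $\langle\alpha,x\rangle+\langle p,\eta\rangle$ with
$$
G_m^{-1}\alpha=\lambda\eta,\qquad B_m\eta=\lambda\alpha,\qquad AG_m^{-1}\alpha=0 .
$$
These equations force $\eta\ne0$ and $S_m\eta=\lambda^2\eta$. Hence $\lambda^2>0$ and $A\eta=0$. The real or imaginary part of $\eta$ then contradicts (c). So every pair $(F_m,K)$ is controllable.

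We now apply Bass's classical Gramian feedback fiber by fiber. Fix a fiber metric and $\beta>\max_m\|F_m\|$, and set
$$
W_m:=\int_0^\infty e^{-t(F_m+\beta I)}KK^Te^{-t(F_m+\beta I)^T}\,dt .
$$
This operator is smooth in $m$, independent of the frame, and positive definite by controllability. It satisfies
$$
(F_m+\beta I)W_m+W_m(F_m+\beta I)^T=KK^T .
$$
Take $u:=-K^TW_m^{-1}z$ and $V:=z^TW_m^{-1}z$. Then (10) gives $\dot V=-2\beta V-|u|^2+O(|z|^3)$, which is at most $-\beta V$ for small $z$. This proves (b).

*Failure of (c) implies (6), and hence failure of (a).* Suppose that $S_{m_0}\eta=\lambda^2\eta$ and $A\eta=0$, with $\lambda>0$ and $\eta\ne0$. In a frame near $m_0$, define the linear form with constant coefficients
$$
\zeta:=\langle p,\eta\rangle+\lambda\,G_{m_0}(x,\eta).
$$
By (10),
$$
\dot\zeta=\lambda\zeta+O\bigl(|z|^2+|z|\operatorname{dist}(m,m_0)\bigr).\tag{11}
$$

Start at $m=m_0$ and $z=(\varepsilon\eta,0,0)$ with $\varepsilon>0$. Suppose that some control keeps $|z|\le\delta$, where $\delta$ is below a fixed small constant. The solution then exists for all $t\ge0$. For $t\le1/\delta$, the first equation of (10) gives $\operatorname{dist}(m,m_0)=O(\delta)$. So the solution stays in the domain of the frame, and $|\dot\zeta-\lambda\zeta|\le C\delta^2$. Integrating $\frac{d}{dt}(e^{-\lambda t}\zeta)$ over $[0,1/\delta]$ yields
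$$
\varepsilon\lambda\,G_{m_0}(\eta,\eta)=\zeta(0)\le C\delta e^{-\lambda/\delta}+C\delta^2/\lambda\le C'\delta^2 .
$$
The constants do not depend on the control, and $d(0)$ is comparable to $\varepsilon$. This proves (6).

Finally, take a $C^1$ feedback that vanishes on $\mathcal Z$. By (11), the linearization of the closed loop at $(m_0,0)$ has the eigenvalue $\lambda>0$. The unstable manifold theorem gives a nonconstant solution tending to this point as $t\to-\infty$. It lies outside $\mathcal Z$, because $\mathcal Z$ consists of equilibria. Hence $\mathcal Z$ is Lyapunov unstable. ∎

### A.3. Proof of Proposition 4

Suppose that $A\eta=0$ for some nonzero $\eta\in E_m$. Then $\tilde G(\eta,\eta)=G(\eta,\eta)>0$ for every $\kappa$. Diagonalizing $\tilde G_m$ with respect to the positive definite form $B_m$, we find $\eta'\ne0$ and $\lambda>0$ with $B_m\eta'=\lambda^2\tilde G_m\eta'$.

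On the invariant set $\tilde\pi=0$, the linearization of (4) at $m$ is $\dot x=v$, $\tilde G_m\dot v=B_mx$. It has the eigenvalue $\lambda$, and so $\mathcal Z$ is unstable by the last argument of Appendix A.2.

Conversely, suppose that $A$ is injective on every $E_m$, and take $\kappa=-cI$. In the notation of [8] this is $\sigma=-J^2/c$ and $\rho^{-1}=J^{-1}+cJ^{-2}$, which satisfy the matching conditions. By compactness, for large $c$ the form $\tilde G$ is negative definite on $\mathfrak d(\Gamma)$ for all $\Gamma$ near $\mathcal M$.

Putting $\eta=\xi$ in (2) shows that $\frac12\tilde G(\xi,\xi)+U$ is conserved by (4). Let $U_0$ be the value of $U$ on $\mathcal M$. Then
$$
U_0-U(\Gamma)-\tfrac12\tilde G(\xi,\xi)+|\tilde\pi|^2
$$
is conserved as well, and it is comparable to $d^2$ near $\mathcal Z$. This gives (5). ∎

### A.4. Proof of Proposition 10

We use three published results.

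- Hirsch [10]: if the tangent bundle of a closed manifold embeds in the trivial bundle $\mathbb R^s$, and $s$ exceeds its dimension, then the manifold immerses in $\mathbb R^s$.
- Davis [5]: for $i\ge1$, the space $\mathbb{RP}^{2(i+\alpha(i)-1)}$ does not immerse in $\mathbb R^{4i-2\alpha(i)}$, where $\alpha(i)$ is the number of ones in the binary expansion of $i$.
- Adams [1]: the class $\chi:=[L\otimes\mathbb C]-1$ has order $2^{\lfloor(n-1)/2\rfloor}$ in the complex $K$-theory of $\mathbb{RP}^{n-1}$.

*Upper bounds.* These are variants of the polynomial and division algebra constructions used by Hopf [11]. Identify $\mathbb R^n$ with the real polynomials of degree less than $n$. The Wronskian $f'g-fg'$ is skew, has degree at most $2n-4$, and vanishes only on dependent pairs. Thus $r(n)\le2n-3$.

For even $n$, use complex polynomials of degree less than $n/2$. Their Wronskian has $n-3$ complex coefficients, and vanishes only if $f,g$ are dependent over $\mathbb C$. If the imaginary part of their Hermitian product also vanishes, then they are dependent over $\mathbb R$. Thus $r(n)\le2n-5$.

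On the octonions, $\operatorname{Im}(y\bar w)$ is skew and vanishes only on pairs that are dependent over $\mathbb R$. Thus $r(8)\le7$.

*Lower bounds.* Restriction to a subspace shows that $r$ is nondecreasing. By (8), $T\mathbb{RP}^{n-1}$ embeds in the trivial bundle $\mathbb R^{r(n)}$.

Let $n=2^j+1$ and $t=w_1(L)$. Since $(1+t)^{2^{j+1}}=1$, we have $w(\bar E)^{-1}=(1+t)^{2^j-1}$, whose top term is nonzero. Lemma 6(i) gives $r(n)\ge2^{j+1}-1$. Monotonicity and the upper bounds now give (ii).

By Hirsch's theorem, $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{r(n)+1}$. For large $n$, take $i=\lfloor(n-1)/2\rfloor-\lceil\log_2n\rceil$. Then $2(i+\alpha(i)-1)\le n-1$, and Davis's theorem gives
$$
r(n)+1>4i-2\alpha(i)=2n-O(\log n).
$$
This completes (i).

If $r(n)\le n$, then $\bar E\oplus\Lambda$ is trivial for some line bundle $\Lambda$, which is either trivial or isomorphic to $L$. By (8), either $n\chi=0$ or $(n+1)\chi=0$. Hence $2^{\lfloor(n-1)/2\rfloor}$ divides $n$ or $n+1$. This fails for $n=5,6$, and for $n\ge9$ the power exceeds $n+1$. This proves (iii). ∎

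### A.5. Proof of Lemma 11

For a quadratic map $Q$, write $\hat Q([y]):=Q(y)/|y|^2$. Call $Q\colon\mathbb R^n\to\mathbb R^{n-1}$ *regular* if all its zeros in $\mathbb{RP}^{n-1}$ are simple. Small perturbations of a regular map are regular and have the same number of zeros, and those zeros move smoothly.

We first find a regular map with exactly $n$ zeros. Start with $Q_i=y_i^2-y_n^2$ for $1\le i\le n-1$. This map is regular and has $2^{n-1}\ge n$ zeros. By Sard's theorem, we may subtract small multiples of $|y|^2$ from $Q_1,\dots,Q_{n-2}$ so that these equations cut out a smooth compact curve $\mathcal K$ transversally.

Next perturb $Q_{n-1}$ so that $\hat Q_{n-1}|_{\mathcal K}$ is a Morse function with distinct critical values. This is possible because the functions arising from quadratic forms are exactly the linear functions on the embedding $[y]\mapsto yy^T/|y|^2$, and a generic linear function on an embedded compact curve has these properties.

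The number of points of $\mathcal K$ with $\hat Q_{n-1}=c$ is $2^{n-1}$ at $c=0$, and is zero for large $c$. It changes by exactly two across each critical value. Since $n$ is even, it equals $n$ at some regular value $c$. Replacing $Q_{n-1}$ by $Q_{n-1}-c|y|^2$ gives the desired map.

Among the regular maps with $n$ zeros, choose one whose zeros span a subspace $V\subset\mathbb R^n$ of the largest dimension. Suppose that $V\neq\mathbb R^n$. Choose a basis of $V$ among the zeros, and let $[y]$ be a further zero. At least two coordinates of $y$ in this basis are nonzero. The product of the two corresponding coordinate functions, extended linearly to $\mathbb R^n$, is a quadratic form $f$ that vanishes on the basis but not at $y$.

For $w\in\mathbb R^{n-1}$, the map $Q+\varepsilon fw$ still vanishes on the basis. Its zero near $[y]$ moves with velocity $-\hat f([y])\,D\hat Q([y])^{-1}w$ at $\varepsilon=0$. We may choose $w$ so that this velocity is not tangent to $\mathbb P(V)$. The zeros then span a larger subspace, which is a contradiction.

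So the $n$ zeros are linearly independent. A linear change of variables takes them to the coordinate axes. ∎

### A.6. Proof of Theorem 12(ii) for Even $n$

Let $A$ balance the ball, so that $s\ge1$. Since $S$ has real spectrum, Proposition 3(c) excludes complex eigenvectors from $\ker A$ as well. Hence the complex version of (7) is injective over $\mathbb{RP}^{n-1}\times\mathbb{CP}^1$, and its cokernel $\mathcal C$ has complex rank $s$.

Write $L$ also for its complexification, so that $L=1+\chi$. Let $H$ now be the tautological bundle on $\mathbb{CP}^1$, and put $h:=H-1$. We use the following standard facts [2].

- The ring $K(\mathbb{RP}^{n-1}\times\mathbb{CP}^1)$ is $K(\mathbb{RP}^{n-1})[h]/(h^2)$.
- The total gamma operation $\gamma_T$, a power series in $T$, takes sums to products.
- For a line bundle $\Lambda$, we have $\gamma_T(\Lambda-1)=1+T(\Lambda-1)$.
- For a bundle $\mathcal C$ of rank $s$, the series $\gamma_T(\mathcal C-s)$ is a polynomial of degree at most $s$.

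By (7) and (8), $\mathcal C-s=-(nL-1)h$. Since $Lh=(LH-1)-(L-1)$,
$$
\gamma_T(Lh)=\frac{1+T\chi+TLh}{1+T\chi}=1+\frac{TLh}{1+T\chi}.
$$
Using $h^2=0$, we obtain
$$
\gamma_T(\mathcal C-s)=1+Th-\frac{nTLh}{1+T\chi}.
$$
The coefficient of $T^{s+1}$ is $\pm nL\chi^sh$, and it must vanish. Since $L$ is invertible, $n\chi^s=0$. Now $L^2=1$ gives $\chi^2=-2\chi$, and so $2^{s-1}n\chi=0$. The order of $\chi$ is $2^{n/2-1}$ by [1]. Therefore $s\ge n/2-\operatorname{ord}_2n$. ∎
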